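# A HIERARCHY OF STAGES FOR LINEAR PROGRAMS WITH DEPENDENT UNCERTAIN DEMANDS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The least expected cost of a multi-stage linear program is a convex function of the quantities fixed at the outset. This paper asks which convex functions occur, and with how many stages. The programs have known matrices and costs, bounded demands and activity levels, and always admit a feasible continuation. The demands may have any joint distribution.

For two initial quantities, every function of class $C^{2+\eta}$, $\eta>0$, with positive definite Hessian on the square is exactly the cost function of a program with at most $3+1/\eta$ stages. No fixed number of stages serves for all $\eta>0$, and for $\eta=0$ some such functions do not occur at all. These lower bounds hold for programs of any size. As a consequence, among programs with rational matrices and costs and any number of initial quantities, $m+1$ stages give a cost function that $m$ stages cannot give, for every $m$.

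---

G. B. Dantzig [7] proved that the expected cost in a multi-stage program is convex in the first decision. He also proved that the last stage can be removed if the cost is replaced by a suitable convex function. Can more than convexity be asserted? And can a stage be removed while keeping the problem *linear*, if we may add activities and change the distribution of demand? With finitely many outcomes it can, by writing one block of activities for each outcome. We shall see that in general it cannot.

An *$m$-stage program* has the form

$$(1)\qquad b_i=\sum_{j\le i}A_{ij}X_j,\quad X_i\ge0\quad(i=1,\dots,m),\qquad \text{cost}=\sum_i c_iX_i .$$

The matrices, the costs and $b_1$ are known. For $i\ge2$ the vector $b_i$ is a function of a chance point $E_i$, and $X_i$ is chosen knowing $E_2,\dots,E_i$. The chance points may be dependent. As in [7], the program is *complete*: feasible earlier choices can always be continued. We also assume that the $b_i$ and all feasible $X_i$ are bounded. A program is *rational* if its matrices and costs are rational.

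Suppose the first $n$ components of $X_1$ can be fixed at any $x\in[0,1]^n$. The least expected cost $f(x)$, with everything else optimized, is the *cost function*.

Earlier lower bounds concern the work of solving a given program; see Dyer and Stougie [9], Hanasusanto, Kuhn and Wiesemann [11], Buchheim [5], and the discussion by Shapiro and Nemirovski [17]. They do not exclude an equivalent larger program with fewer stages. We know of no earlier hierarchy of stages that holds for all sizes and distributions. Our negative argument follows the plan of Kolmogorov's entropy proof of Vitushkin's theorem on superpositions [13].

**Example 1: One Initial Quantity.** Let $f$ be convex on $[0,1]$ with slopes between $-K$ and $K$. Give $d$ the distribution function $(f'(x+)+K)/2K$ on $[0,1)$, with the remaining mass at $1$. Differentiation shows that

$$(2)\qquad f(x)=f(0)-Kx+2K\operatorname{Exp}(x-d)_+ .$$

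This is Scarf's formula in [7], read backwards. Thus two stages give every Lipschitz convex function of one variable.

**Example 2: Two Initial Quantities.** Let $C^r$ denote the usual Hölder class. Call a function on the unit square *regular of order $r\ge2$* if it extends to a member of $C^r(\mathbb R^2)$ and its Hessian is positive definite on the square. Put

$$(3)\qquad a_m=\frac1{1\cdot5\cdot9\cdots(4m-3)} .$$

**Theorem 1:**

*(a) If $m\ge3$ and $r>2+1/(m-2)$, every regular function of order $r$ is the cost function of a rational $m$-stage program.*

*(b) For each $m\ge2$, some regular function of order $2+2a_m$ is not the cost function of any $m$-stage program, whatever its size, real coefficients and distribution.*

*(c) Some regular function of order $2$ is not the cost function of any program.*

By (a), the function in (b) is the cost function of a program with more stages. The proof will be given after Example 7.

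**Example 3: Removal of a Single Stage.** If the number of initial quantities is unrestricted, each added stage gives something new.

**Theorem 2:** *For every $m\ge1$ there is a rational $(m+1)$-stage program, with some number $n$ of initial quantities, whose cost function is not that of any rational $m$-stage program.*

This proof is also deferred. It gives no bound on $n$. We do not close the gap between (a) and (b) of Theorem 1, and we claim no hierarchy for independent stages, since the constructions use dependence.

**Example 4: Programs with Common Matrices.** An *$m$-stage scheme* consists of a function $Q(x,y_1,\dots,y_m,b)$, the maximum of finitely many affine functions, and a bounded box for each argument. Its *family* is

$$(4)\qquad M_1\,\overline{\operatorname{conv}}\;M_2\,\overline{\operatorname{conv}}\cdots\overline{\operatorname{conv}}\;M_m\,\{Q(\cdot,b)\}_b .$$

Here $M_i$ minimizes each function over the box of $y_i$, and closure is in the uniform norm. All members of a family are convex.

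**Lemma 1:** *A set of functions lies in the family of one $m$-stage scheme if and only if its members are cost functions of $m$-stage programs with common matrices, costs and bounds. Rational schemes correspond to rational programs.*

**Proof:** Given the programs, let the activities range over nonnegative boxes containing all feasible levels. Add to the cost $\Lambda$ times the sum of the absolute residuals in (1). This defines $Q$.

By Hoffman's theorem [12], the distance from a vector $X\ge0$ to a nonempty set $\{X'\ge0:AX'=b\}$ is at most $C(A)|AX-b|$. Completeness therefore lets us correct any policy stage by stage, keeping $x$ fixed and moving to the nearest feasible point. The total displacement is at most a constant times the total residual. For large $\Lambda$ the penalized problem thus has the same value as the original. By backward induction this value lies in (4), since a conditional expectation lies in the closed convex hull.

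Conversely, let $\Omega_m$ be the box of $b$, and let $\Omega_i$ be the compact metrizable space of probability measures on $\Omega_{i+1}$.\* Fix $E_1\in\Omega_1$, draw $E_{i+1}$ from $E_i$, and put $b=E_m$. The averages of a continuous, compactly indexed set of functions fill exactly its closed convex hull. By backward induction, the optimal costs depend continuously on $E_1$ and run through (4). Minimizing $Q$ over the boxes is a complete bounded program, with a last-stage activity that bounds the affine pieces from above. ∎

> \* These are nested distributions in the manner of Pflug [15]. By a Borel isomorphism each $E_i$ may be recorded as a number in $[0,1]$, and it may be announced as an additional demand.

A set of functions on a rational box is *$m$-representable* if it lies in the family of one rational $m$-stage scheme. From (4), this property survives the following operations:

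- adding members of two such sets, or adding bounded constants;
- multiplying by a fixed positive rational;
- a fixed rational affine substitution, or bounded translations, staying within the box;
- minimizing over some of the variables.

The closed convex hull of an $m$-representable set is $(m+1)$-representable. Idle stages may always be added.

A set of functions $F$ on $\mathbb R^d$ is *$m$-admissible* if, on each rational box, the set of functions $\Lambda|w|^2+F(w)$ is $m$-representable for some rational $\Lambda$.

By (2), bounded subsets of $C^2(\mathbb R)$ are $2$-admissible, and a rational positive semidefinite quadratic form is $2$-representable. Hence $\Lambda$ may always be increased, and admissibility survives sums, fixed positive rational multiples, fixed rational linear substitutions and bounded translations. Bounded sets of quadratic forms are $2$-admissible, as one sees from the squares $(w_i\pm w_j)^2$.

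**Example 5: Waves in Two and Three Stages.**

**Lemma 2:** *(a) The functions $\chi(q\cdot w)$, with $|q|\le1$ and $\|\chi\|_{C^2}\le1$, form a $2$-admissible set.*

*(b) Fix a lattice in $\mathbb R^d$ and $r>2+d/2$. The functions $h^2\Psi(w/h)$, with $0<h\le1$, $\Psi$ periodic and $\|\Psi\|_{C^r}\le1$, form a $3$-admissible set.*

**Proof:** (a) Fix a box for $w$ and an interval for $y$ containing all $|y|\le1+\max|w|$. For some $\Lambda\ge1$ the functions

$$(5)\qquad \Lambda(|w|^2+y^2)-2y\,q\cdot w+\psi(y),\qquad |q|\le1,\ \|\psi\|_{C^2}\le1,$$

are $2$-representable. Put $g(t)=\chi(\Lambda t)/2\Lambda^2$ and $\psi(y)=\max_t[g(t)-\Lambda(y-t)^2]$. The maximum occurs where $y=t-g'(t)/2\Lambda$. There $\psi'=g'$ and $\psi''=g''/(1-g''/2\Lambda)$, so $\psi,\psi',\psi''$ are bounded by $1$.

Moreover $\psi(y)+\Lambda(y-t)^2\ge g(t)$, with equality at that $y$. Taking $t=q\cdot w/\Lambda$, the minimum of (5) over $y$ is

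$$\Lambda|w|^2-(q\cdot w)^2/\Lambda+\chi(q\cdot w)/2\Lambda^2 .$$

The middle term is cancelled by adding an admissible quadratic form.

(b) The Fourier coefficients of $\Psi$ satisfy $\sum|c_\xi|(1+|\xi|^2)\le C$, by the Cauchy–Schwarz inequality. Hence $h^2\Psi(w/h)$ lies in a fixed multiple of the closed convex hull of the set in (a).\* ∎

> \* Averaging ridge functions by means of the Fourier expansion is Barron's device [2].

**Example 6: The Gain from One More Stage.** A smooth function that is already available can steer an activity to a prescribed level in each cell of a coarse grid. That activity then fixes the sign of a finer pattern. Averaging such patterns gives rougher functions than we started with.

**Theorem 3:** *If $m\ge3$ and $r>2+1/(m-2)$, bounded subsets of $C^r(\mathbb R^2)$ are $m$-admissible.*

**Proof:** We may lower $r$ so that it is not an integer and is less than $4$. On a given box we may also use a cutoff, so that the functions have a common compact support. For $m=3$, extend them periodically and apply Lemma 2(b).

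Assume the theorem for $m$, and let $r>2+1/(m-1)$. Choose a non-integer $r'>2+1/(m-2)$ with

$$(6)\qquad \mu:=\frac{r'-2}{r'-1}<r-2 .$$

*The patterns.* Fix $\varphi\in C^6$ supported in $[-\frac14,\frac14]^2$. For $0<h\le1$ put $\nu=\lceil h^{-\mu}\rceil$ and $L=\nu h$. Then $h^{1/(r'-1)}\le L\le2$.

Divide a finite square array of indices $(i,j)$ into $\nu\times\nu$ blocks. Call *active* the blocks in one of the four parity classes. Choose a sign $t_J$ for each active block $J$, and signs $u_i,v_j$ for the rows and columns meeting active blocks. Set the other $u_i,v_j$ equal to zero. A *pattern* is a function

$$(7)\qquad P(x)=h^2\sum_{J\text{ active}}\ \sum_{(i,j)\in J}t_Ju_iv_j\,\varphi\big(x/h-(i,j)\big).$$

We show that all patterns, for all $h$, form one $m$-admissible set.

Take a smooth $\omega$ supported in $(-\frac12,\frac12)$ with $\omega(s)=s$ for $|s|\le\frac38$. Take a smooth $\omega_0$ supported in $(-1,1)^2$ with $\omega_0(s)=s_1$ on $[-\frac34,\frac34]^2$. Let $x_J$ be the center of $hJ$, and put

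$$F_1(s)=h^2\sum_iu_i\,\omega(s/h-i),\qquad F_2(s)=h^2\sum_jv_j\,\omega(s/h-j),$$

$$F_3(x)=hL\sum_{J\text{ active}}t_J\,\omega_0\big((x-x_J)/L\big).$$

In each sum the supports are disjoint. Thus $F_1,F_2$ are bounded in $C^2$, and $\|F_3\|_{C^{r'}}\le ChL^{1-r'}\le C$.

Let $\Phi$ be the periodization of $\varphi$, and let $\sigma(s)=\sin^3(\pi s/2)$. At $s=0,\pm1$ we have $\sigma(s)=s$ and $\sigma'(s)=0$. For $x$ in a given box and $y\in[-1,1]^3$ define

$$(8)\qquad\begin{aligned}G(x,y)={}&\Lambda(|x|^2+|y|^2)+F_1(x_1+y_1)+F_2(x_2+y_2)+F_3(x_1+y_3,x_2)\\&+\theta h^2\Phi(x/h)\prod_{k=1}^3\sigma(-2\Lambda y_k/h).\end{aligned}$$

First choose $\Lambda\ge4$ larger than the $C^2$ norms of the $F_k$, and so large that the first line is $m$-representable even with $\Lambda-1$ in place of $\Lambda$. Then, by Lemma 2(b) with $d=5$, choose a rational $\theta>0$ such that the second line plus $|x|^2+|y|^2$ is $3$-representable. Neither choice depends on $h$ or the signs. The functions $G$ are therefore $m$-representable, and in particular convex.

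The first line of (8) has a unique minimizer $y^*(x)$, interior to the cube. Its minimum has the form

$$\Lambda|x|^2+D_1(x_1)+D_2(x_2)+D_3(x).$$

The $D_k$ are bounded in the same spaces as the $F_k$. For instance, $2\Lambda y_3^*+\partial_1F_3(x_1+y_3^*,x_2)=0$. The implicit function theorem bounds $y_3^*$ in $C^{r'-1}$, and $\nabla D_3=\nabla F_3(x_1+y_3^*,x_2)$.

At $y^*(x)$ the second line of (8) equals $\theta P(x)$ and has zero gradient in $y$. This is clear if $\Phi(x/h)=0$. Otherwise $x$ lies in the bump with some index $(i,j)$, and

$$y_1^*=-hu_i/2\Lambda,\qquad y_2^*=-hv_j/2\Lambda .$$

If $u_iv_j=0$, one factor of the product vanishes together with its derivative. If $u_iv_j\ne0$, then $(i,j)$ lies in an active block $J$ and $y_3^*=-ht_J/2\Lambda$. The three factors are then $u_i,v_j,t_J$, each with derivative zero.

By convexity, $y^*(x)$ minimizes all of (8). Hence

$$\min_yG=\Lambda|x|^2+D_1+D_2+D_3+\theta P .$$

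The functions $-D_k$ are $m$-admissible, so the patterns are too.

*Averaging.* Use compactly supported wavelets of class $C^6$ [8]. A compactly supported $C^r$ function has a uniformly convergent wavelet expansion whose coefficients at scale $h$, in the uniform normalization, are $O(h^r)$. Separate the indices into residue classes modulo a fixed large integer. Each scale then contributes a bounded number of boundedly translated sums

$$(9)\qquad Ch^r\sum_{i,j}c_{ij}\,\varphi\big(x/h-(i,j)\big),\qquad|c_{ij}|\le1 .$$

Each sum has $O(h^{-2})$ terms, $\varphi$ comes from a finite list, and $h\le1$ runs through a geometric sequence. Splitting into four parts, we may assume that only active blocks occur.

Choose $u_i,v_j$ as independent random signs, and put

$$S_J=\sum_{(i,j)\in J}c_{ij}u_iv_j,\qquad W=\max_J|S_J| .$$

Then $c_{ij}=\operatorname{Exp}S_Ju_iv_j$. Given $u,v$, choose random signs $t_J$ with mean $S_J/W$, arbitrarily if $W=0$. The sum (9) becomes $Ch^{r-2}\operatorname{Exp}(WP)$.

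Two applications of Khintchine's inequality give $(\operatorname{Exp}|S_J|^p)^{1/p}\le p\nu$ for $p\ge2$. Consequently $\operatorname{Exp}W\le C_p\,\nu h^{-2/p}$. So (9) is a nonnegative combination of patterns with total weight $O(h^{r-2-\mu-2/p})$.

For large $p$ these weights are summable over the scales, by (6). Our functions thus lie in a fixed multiple of the closed convex hull of an $m$-admissible set. They are $(m+1)$-admissible. ∎

**Example 7: The Number of Cost Functions in One Family.** Let $H(\varepsilon)$ be the logarithm of the number of uniform balls of radius $\varepsilon$ needed to cover a set of functions. For all convex functions on the square with a given bound and Lipschitz constant, $H(\varepsilon)$ has order $1/\varepsilon$ (Bronshtein [4]). A family has a smaller exponent, by an amount that does not depend on its matrices.

**Theorem 4:** *For the family of any real $m$-stage scheme with $x\in[0,1]^2$, there is a constant $C$ such that*

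$$(10)\qquad H(\varepsilon)\le C\,\varepsilon^{-(1-a_m)}\log^C(1/\varepsilon)\qquad(0<\varepsilon\le\tfrac14).$$

Rescale all boxes to unit cubes. Scale $Q$ so that it is $1$-Lipschitz and varies by at most $1$ on the cubes. Let $\mathcal P_k$ be the set obtained from (4) after $k$ minimizations, using finite convex combinations and no closures. Its members are $1$-Lipschitz piecewise linear convex functions, defined on the whole space. Since $\mathcal P_m$ is dense in the family, it suffices to cover $\mathcal P_m$. Constants $C$ may depend on the scheme.

We first show that these functions bend in only finitely many directions.\*

> \* For random costs, Forcier, Gaubert and Leclère [10] obtain a subdivision independent of the distribution; for integer programs see Aschenbrenner and Hemmecke [1]. Part (a) below adapts the proximity argument of Cook, Gerards, Schrijver and Tardos [6]. Inequality (11) is familiar for separable convex functions [14].

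**Lemma 3:** *Let $G\in\operatorname{conv}\mathcal P_k$, $k<m$. Write its argument as $w=(z,y)$, where $y$ is minimized next.*

*(a) The lexicographically least minimizer $y(z)$ is $C$-Lipschitz.*

*(b) There is a finite set $\Gamma$ of unit vectors, independent of $G$ and containing the signed coordinate vectors, with the following property. Let $u=G-\ell$ have minimum $0$ on the cube, where $\ell$ is affine and $1$-Lipschitz. Let $Z$ be a nonempty compact subset of the cube and let $\tau\ge0$. If $w$ lies in the cube and $\beta\cdot w\le\max_{w'\in Z}\beta\cdot w'+\tau$ for all $\beta\in\Gamma$, then*

$$u(w)\le C\big(\max_Zu+\tau\big).$$

**Proof:** We claim that $G$ is affine on the cells of a finite arrangement of hyperplanes whose normals lie in a finite set $\mathcal N$ independent of $G$. We include the facets of the cube in the arrangement.

This property holds for $Q(\cdot,b)$ and is preserved by convex combinations. To see that it passes to $F=\min_yG$, take an optimal $(z,y)$ and $p\in\partial F(z)$. On the relatively open face containing $(z,y)$, the affine function $G-p\cdot z$ has an interior minimum, so it is constant. Hence $F$ is affine on the projection of that face. Such projections cover the space. By Fourier–Motzkin elimination, their normals lie in a finite set determined by $\mathcal N$. This proves the claim.

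Across a hyperplane with normal $a$, the gradient of $G$ jumps by a nonnegative multiple of $a$. If $(a\cdot e)(a\cdot e')\ge0$ for all $a\in\mathcal N$, the distributional derivative $\partial_e\partial_{e'}G$ is therefore nonnegative. Integration gives

$$(11)\qquad G(w+e+e')+G(w)\ge G(w+e)+G(w+e').$$

The hyperplanes $a^\perp$ divide space into finitely many cones, each within an orthant, and (11) holds when $e,e'$ lie in one cone.

(a) Let $w=(z,y(z))$ and $w'=(z',y(z'))$. Decompose $w'-w$ along the extreme rays of a cone containing it. Let $e'$ collect the terms with zero $z$-part and $e$ the rest. There is no cancellation in any coordinate, so $|e|\le C|z-z'|$. For the same reason the $y$-parts of $w+e'$ and $w'-e'$ lie in the cube. By (11), both points are again optimal. Lexicographic minimality at both ends forces $e'=0$.

(b) Put $u^*(p)=\max(p\cdot w-u(w))$, the maximum being over the cube. The subdifferential of $u^*$ at $p$ is the set of maximizers, a union of faces of the arrangement. At a general point of a crease of $u^*$, this set is a segment normal to the crease. Its direction is one of the finitely many lines cut out by the hyperplanes $a^\perp$.

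Thus $u^*$ also satisfies (11), for another fixed system of cones contained in orthants. Let $\Gamma$ consist of the unit vectors on their extreme rays.

Take $p\in\partial u(w)$ and write $p=\sum t_\beta\beta$ within one cone. Then $\sum t_\beta\le C$. Since $u^*(0)=0$, inequality (11) gives $u^*(p)\ge\sum u^*(t_\beta\beta)$. If $w_\beta$ maximizes $\beta$ on $Z$, then

$$u(w)=p\cdot w-u^*(p)\le\sum_\beta\big(t_\beta\beta\cdot w-u^*(t_\beta\beta)\big)\le\sum_\beta\big(u(w_\beta)+t_\beta\tau\big).\qquad∎$$

For a compact convex $K\subset\mathbb R^d$, let $\|F\|_K$ be the uniform distance on $K$ from $F$ to the affine functions. We need two facts about convex $F$.

First, if $\ell$ supports $F$ at the centroid $c$ of $K$, then

$$(12)\qquad0\le F-\ell\le(2d+2)\|F\|_K\quad\text{on }K.$$

Indeed, subtract a best affine approximation. Then $\ell\le\|F\|_K$ on $K$ and $\ell(c)\ge-\|F\|_K$. For $z\in K$ the point $c-(z-c)/d$ lies in $K$, whence $\ell(z)\ge-(2d+1)\|F\|_K$.

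Second, let $K$ be a polytope with vertices $v_1,\dots,v_N$, whose average is $\bar v$. Subtracting a supporting function at $\bar v$ gives the first inequality below, and subtracting a best approximation gives the second:

$$(13)\qquad\|F\|_K\le\sum_iF(v_i)-NF(\bar v)\le2N\|F\|_K .$$

The middle expression is linear in $F$.

Now fix $\varepsilon=2^{-\lambda}$, where $\lambda\ge2$ is an integer. A *frame* is a tree of squares, obtained from the unit square by repeated division into four, with no side less than $\varepsilon$. To each square $I$ is attached a nonempty compact convex subset $K_I$ of the cube of arguments. These sets decrease along branches, and $\operatorname{diam}K_I\le\kappa\operatorname{side}(I)$. Write

$$\|F\|_I=\|F\|_{K_I},\qquad V(F)=1+\sum_I\|F\|_I .$$

The sign $\lesssim$ will conceal factors $C\lambda^C$, with $C$ depending only on the scheme and $\kappa$.

**Lemma 4:** *Let $\varepsilon\le\delta\le S\le1$, and fix a frame whose leaves have side at most $\sqrt S$. Each $F\in\mathcal P_k$ can be given a binary word of length*

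$$(14)\qquad\lesssim V(F)\,S^{a_k-1}(S/\delta)^{2k-2}$$

*so that the following holds. If $F,\tilde F$ have the same word and $I$ is a leaf with $\|F\|_I\le S$, then $|F-\tilde F|\lesssim\delta$ on $K_I$.*

**Proof:**\* For $k=1$, record $b$ to accuracy $\varepsilon$.

> \* Replacing an average by a random sample is Maurey's method [16]. Localizing first, to lower the variance, is related to the method of Bourgain and Lindenstrauss [3].

Assume the lemma for $k$. Write $F\in\mathcal P_{k+1}$ as $\min_yG$, where $G=\operatorname{Exp}g$ and $g$ is a random member of $\mathcal P_k$ with finitely many values. Put

$$a=a_k,\qquad\gamma=a_{k+1}=\frac a{4k+1},\qquad R=S^{1-\gamma},\qquad\rho=R/\delta .$$

The word has two parts.

*First part: the location of the minimizers.* Call $I$ *good* if $\|F\|_I\le R$ and $\operatorname{side}(I)\le\sqrt R$. Cut each branch at its first good square, if there is one, and call the resulting tree $T$. At most $V(F)/R$ squares fail the first condition, and $O(1/R)$ fail the second. Hence $|T|\le CV(F)/R$. All leaves of $T$ have side at most $\sqrt R$.

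For $I\in T$ let $Z_I=\{(z,y(z)):z\in K_I\}$. For each $\beta\in\Gamma$, round $\max_{Z_I}\beta\cdot w$ up to a multiple of $\varepsilon^2$. These bounds cut out a polytope $K'_I\supset Z_I$ in the cube, with a bounded number of vertices. By Lemma 3(a), the $K'_I$ form a frame on $T$, with a constant depending only on $\kappa$ and the scheme. Primes will refer to this frame.

Record $T$, its good leaves, the $K'_I$, and the values of $G$ at their vertices to accuracy $\varepsilon$. This takes $\lesssim V(F)/R$ bits.

Let $\ell(z)$ support $F$ at the centroid of $K_I$. Then $G-\ell$ has minimum zero on the cube, and by (12) it is at most $C\|F\|_I$ on $Z_I$. Lemma 3(b) and (13) give

$$(15)\qquad\operatorname{Exp}\|g\|'_I\le C\|G\|'_I\le C(\|F\|_I+\varepsilon^2).$$

Summing over the $O(\varepsilon^{-2})$ squares, we get $\operatorname{Exp}V'(g)\le CV(F)$. On a good leaf we also have

$$(16)\qquad\operatorname{Exp}\|g\|'_I\le CR,\qquad\|g\|'_I\le s_0:=\min\big(\tfrac12,C\sqrt R\big),$$

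the last bound coming from the diameter of $K'_I$.

*Second part: a sample of the next stage.* Let $s$ run through $R,2R,4R,\dots$, ending with the first value that is at least $s_0$. Choose piecewise linear weights $\pi_s\colon[0,\infty)\to[0,1]$ whose sum is $1$ on $[0,s_0]$. They can be taken $2/s$-Lipschitz, with $\pi_s(t)=0$ for $t\ge2s$, and also for $t\le s/2$ when $s>R$. On a good leaf put

$$g^{s}=\pi_s(\|g\|'_I)\,g,\qquad\text{so that}\qquad G=\sum_s\operatorname{Exp}g^{s}.$$

For each $s$ draw $N_s=\lceil C_1\lambda\rho^2s/R\rceil$ independent copies $g_{s,i}$ of $g$. The same copies serve for all leaves. If $C_1$ is large, then with probability at least $\frac34$, for all $s$ and all good leaves $I$,

$$(17)\qquad\Big\|\frac1{N_s}\sum_ig_{s,i}^{s}-\operatorname{Exp}g^{s}\Big\|'_I\le\delta,\qquad\#\big\{i:\|g_{s,i}\|'_I\ge s/2\big\}\le CN_sR/s .$$

For the first assertion, subtract from each $g$ a best affine approximation on $K'_I$. At any point the weighted remainder is bounded by $2s$, and by (16) its variance is at most $CsR$. Bernstein's inequality bounds the probability of a deviation $\delta/2$ by $2\exp(-cN_s\delta^2/sR)\le2\exp(-cC_1\lambda)$.

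It suffices to test $\varepsilon^{-C}$ points per leaf, chosen so that every point of $K'_I$ differs from one of them by an element of $c\varepsilon(K'_I-K'_I)$. Over such a difference both $g$ and its affine approximation change by $O(c\varepsilon)$. A union bound finishes the first assertion. The second follows from (16), Markov's inequality and Chernoff's bound, since $N_sR/s\ge C_1\lambda$.

Record the word of each $g_{s,i}$ given by the induction hypothesis for the new frame, with threshold $\min(2s,1)$ and accuracy $\delta s/R$. Separating the words costs only a constant factor. Since $s\le C\sqrt R$, their expected total length is

$$\lesssim\sum_s\rho^2\frac sR\,V(F)\,s^{a-1}\rho^{2k-2}\lesssim\frac{V(F)}R\,R^{a/2}\rho^{2k}\le V(F)\,S^{\gamma-1}(S/\delta)^{2k}.$$

The last step uses $\rho=S^{-\gamma}(S/\delta)$ and $(1-\gamma)a/2\ge2k\gamma$. Fix a sample satisfying (17) whose total length is at most twice the expectation. The two parts together obey (14) for $k+1$.

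*Two functions with the same word.* Let $F,\tilde F$ have the same word, and fix a good leaf $I$ of their common tree. Consider corresponding members $g,\tilde g$ of their samples at level $s$.

If both seminorms are at least $2s$, then $g^s=\tilde g^s=0$. Otherwise the induction hypothesis gives $|g-\tilde g|\lesssim\delta s/R$ on $K'_I$, and the Lipschitz bound on $\pi_s$ gives

$$\|g^s-\tilde g^s\|'_I\le5\|g-\tilde g\|'_I\lesssim\delta s/R .$$

For $s>R$ the difference vanishes unless one seminorm exceeds $s/2$. By (17) this happens for a fraction $O(R/s)$ of the pairs. So for every $s$ the two sample averages differ by $\lesssim\delta$ in seminorm.

Using (17) again and summing over $s$, we obtain $\|G-\tilde G\|'_I\lesssim\delta$. The recorded vertex values control the affine part, so $|G-\tilde G|\lesssim\delta$ on $K'_I$. For $z\in K_I$ the chosen minimizers of both functions lie in $K'_I$. Hence $|F-\tilde F|\lesssim\delta$ on $K_I$.

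Finally, an original leaf on which the seminorm of $F$ is at most $S$ is good. It therefore lies within a good leaf of $T$. ∎

**Proof of Theorem 4:** Use the full tree down to side $\varepsilon$, with $K_I=I$. By (13), $\|F\|_I$ is at most the sum of the second differences along the two diagonals of $I$. For squares of side $h$, each of these is at most $h$ times the increase in slope along that diagonal. The increases add up to at most $2$ on each of $O(1/h)$ lines. Thus each level of the tree contributes $O(1)$, and $V(F)\le C\lambda$.

Every leaf has $\|F\|_I\le\varepsilon$. Lemma 4 with $S=\delta=\varepsilon$ now divides $\mathcal P_m$ into classes of diameter $\lesssim\varepsilon$, named by words of length $\lesssim\varepsilon^{a_m-1}$. Absorbing the logarithmic factors gives (10). ∎

**Solution for Example 2: Two Initial Quantities.**

(a) Choose $r_0$ strictly between $2+1/(m-2)$ and $r$. By Theorem 3 there is a $\Lambda>0$ such that the functions $\Lambda|x|^2+e$, with $\|e\|_{C^{r_0}}\le1$, are $m$-representable on the square.

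Choose a rational $\alpha>0$ such that $g=f-\alpha|x|^2$ is convex near the square. If $\zeta$ is a sufficiently concentrated smooth probability density, $g*\zeta$ is as close to $g$ in $C^{r_0}$, near the square, as we wish. With $\zeta$ fixed, approximate $g$ uniformly by a maximum $P$ of finitely many rational affine functions. Then $P*\zeta$ approximates $g*\zeta$ in $C^{r_0}$. After a cutoff we obtain, on the square,

$$f=P*\zeta+\frac\alpha\Lambda\big(\Lambda|x|^2+e\big),\qquad\|e\|_{C^{r_0}}\le1 .$$

The first term is $\operatorname{Exp}P(x-b)$, which needs two stages. The second is $m$-representable. Lemma 1 supplies the program.

(b) Normalize the boxes to unit cubes. Consider all $m$-stage schemes that have at most $N$ variables and $N$ affine pieces, have coefficients bounded by $N$, and satisfy (10) with $C=N$. Let $U_{m,N}$ be the uniform closure of the union of their families. By Lemma 1 and Theorem 4, every $m$-stage cost function on the square lies in some $U_{m,N}$.

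If two functions $Q$ with the same variables differ by at most $\varepsilon$ on the cubes, their families are within $\varepsilon$ of each other. The schemes in question have an $\varepsilon$-net of size $\varepsilon^{-O(1)}$, chosen among themselves. Hence $U_{m,N}$ satisfies (10) with another constant.

On the other hand, every ball in $C^r$ contains all functions obtained from its center by adding about $h^{-2}$ disjoint bumps of heights $\pm ch^r$. For such a ball $H(\varepsilon)\ge c\,\varepsilon^{-2/r}$. When $r=2+2a_m$ we have $2/r>1-a_m$.

Thus $U_{m,N}$ meets the Banach space of $C^r$ functions on the square in a closed set with empty interior. The regular functions form a nonempty open set. By Baire's theorem, one of them lies in no $U_{m,N}$.

(c) With $r=2$ the same argument applies to all pairs $(m,N)$ at once. ∎

**Solution for Example 3: Removal of a Single Stage.**

Suppose that every rational $(m+1)$-stage cost function, in any number of variables, is a rational $m$-stage cost function. We shall deduce:

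$$(18)\qquad\text{the closed convex hull of an }m\text{-representable set is }m\text{-representable.}$$

Applying (18) repeatedly in (4) makes the family of every rational scheme $m$-representable. This contradicts parts (a) and (b) of Theorem 1.

The supposition gives a scheme for each function in the hull, whereas (18) requires one scheme for all of them. We obtain this by placing a sequence of functions inside a single one.

Let $\mathcal K$ be the family of a rational $m$-stage scheme on $[0,1]^n$. It is compact. Let the rational number $K$ bound its members and their Lipschitz constants in the maximum norm. Put $t_j=2^{-j}$ and $h_j=t_j/2$. For $F\in\mathcal K$ and $(x,t)\in[0,1]^{n+1}$ define

$$(19)\qquad T_jF(x,t)=\min\Big[h_jF(x''/h_j)+K\big(|x-x'|_\infty-t+t_j\big)_++K\big(|x'-x''|_\infty+t-t_j\big)_+\Big],$$

where $x'\in[0,1]^n$ and $x''\in[0,h_j]^n$.

The first term is obtained by multiplying all right-hand sides of a program for $F$ by $h_j$. The other terms need only first-stage activities, and $j$ enters only the right-hand sides. By Lemma 1, all the $T_jF$ form one $m$-representable set.

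For $x\in[0,1]^n$ we have

$$(20)\qquad T_jF(h_ix,t_i)=\begin{cases}h_jF(x),&i=j,\\ h_j\min F+K|t_i-t_j|,&i\ne j.\end{cases}$$

The first case follows from the Lipschitz bound. In the second case the stated value is plainly a lower bound. Since $|t_i-t_j|\ge\max(h_i,h_j)$, it is attained by letting $x''/h_j$ minimize $F$ and taking $x'=x''$ if $t_i>t_j$, or $x'=h_ix$ if $t_i<t_j$.

List the families $\mathcal G_1,\mathcal G_2,\dots$ of all rational $m$-stage schemes on $[0,1]^{n+1}$. For each $j$ the functions

$$(21)\qquad x\mapsto2^jh_j^{-1}\big(G(h_jx,t_j)-c\big),\qquad G\in\mathcal G_j,\ |c|\le2K,$$

form an $m$-representable set. If (18) fails for $\mathcal K$, we can therefore choose $g_j\in\overline{\operatorname{conv}}\,\mathcal K$ outside this set. Write $g_j=\int F\,d\mu_j$ for a probability measure $\mu_j$ on $\mathcal K$, and put

$$G=\sum_{j\ge1}2^{-j}\int T_jF\,d\mu_j .$$

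This function is $(m+1)$-representable, so by our supposition it lies in some $\mathcal G_i$. But (20) gives $G(h_ix,t_i)=2^{-i}h_ig_i(x)+c$ with $|c|\le2K$. Then $g_i$ belongs to the set (21) for $j=i$, contrary to its choice. This proves (18), and with it Theorem 2. ∎
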